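# Two-Sided Error Bounds for the JKO Scheme with Applications to Tame Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jordan–Kinderlehrer–Otto (JKO) scheme approximates the law of a Langevin diffusion by repeatedly minimizing a penalized free energy. Its standard error estimates require a semiconvex potential, which excludes typical losses built from rectified linear units. We determine the time-integrated error, up to constants, for every individual uniformly Hölder potential $f$ on $\mathbb R^n$. Let $h$ be the step and $\omega$ the modulus of continuity of $f$ in $L^2$ of the Gibbs measure. For well-prepared initial laws the error is at most of order $h+\omega(h)^2$. For each $f$, one of $2n$ fixed initial laws attains this order at each small $h$. Among these potentials, the scheme therefore has order one exactly on the weighted Besov class $B^{1/2}_{2,\infty}$, which contains all the tame ones. Tameness alone does not suffice. For a semialgebraic zero–one loss in the plane, the order is exponentially small in the height of the jump.

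## 1. Introduction

The subject of this paper is the scheme
$$\mu_{k+1}=\operatorname*{arg\,min}_{\mu}\Big\{\mathcal F(\mu)+\frac1{2h}W_2(\mu_k,\mu)^2\Big\},\qquad \mathcal F(\mu)=\int f\mu+\int\mu\log\mu ,\tag{1}$$
of Jordan, Kinderlehrer and Otto (1998). It discretizes the Fokker–Planck equation of the Langevin dynamics $dX_t\in-\partial^cf(X_t)\,dt+\sqrt2\,dB_t$. Difonzo, Kungurtsev and Mareček (2022, Section 4.4) extended the JKO convergence theorem to nonsmooth tame potentials arising in machine learning. Their conclusion is weak convergence in $L^1$, with no rate. We ask how far it can be strengthened, and which property of tame functions decides the answer.

Section 2 introduces the $L^2$ modulus $\omega$ of $f$ and the admissible initial laws. Their densities with respect to the Gibbs measure are bounded above and below, and are sent to bounded functions by the generator. Sections 3 and 4 assume that $f$ is uniformly Hölder on unit balls, with any positive exponent. In Section 3 we bound the time-integrated $L^1$ error by $C(h+\omega(h)^2)$. In Section 4 we prove the main result, a matching lower bound for *each* such potential, in every dimension, already in the bounded-Lipschitz distance. The rate of the scheme thus determines the Besov regularity of $f$, up to the index $1/2$. Section 5 gives tame potentials outside the Hölder class for which the upper bound fails. Section 6 discusses the scope of the results.

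### 1.1 Related Work

For semiconvex $f$ and initial data of finite slope, the scheme has error $O(h)$ in $W_2$ (Ambrosio, Gigli and Savaré, 2008, Theorem 4.0.4). One concave kink, as in the one-dimensional example of Difonzo et al., destroys this hypothesis. The Lipschitz estimates of Ferrari and Santambrogio (2020), the $L^2H^2$ convergence of Santambrogio and Toshpulatov (2022), and the second-order expansion of Halmos and Hanin (2025) also need semiconvexity or smoothness.

Closest to our setting, Jacobs, Kim and Tong (2020) prove a comparison principle and convergence, without a rate, for spatially inhomogeneous energies. Lemma 6 adapts their dual approach to $\mathbb R^n$. We know of no earlier lower bound that applies to every potential in a nonsmooth class.

Several ideas are borrowed. Transporting one measure along a plan built for another appears in Gigli (2010). Our use of maximal functions follows Crippa and De Lellis (2008). Section 3.3 combines Aubin–Nitsche duality with a commutator estimate in the spirit of Constantin, E and Titi (1994). The corner singularity in Section 5.2 is the checkerboard singularity of Kellogg (1974), well known for slowing down finite element methods.

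## 2. Tame potentials, the modulus of continuity and the scheme

Throughout, $\pi=e^{-f}dx$ is a probability measure with finite second moment, and $f$ is Borel. Except in Section 5.1, $f$ is locally bounded. We identify measures with their densities. The norm $\|\cdot\|_p$ refers to $\pi$, and $\|\cdot\|_{L^p}$ to Lebesgue measure. We write
$$H(\mu|\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu,\qquad I(\mu|\nu)=\int\Big|\nabla\log\frac{d\mu}{d\nu}\Big|^2d\mu,\qquad \delta_zg=g(\cdot+z)-g .$$
In particular $\mathcal F=H(\cdot|\pi)$.

Let $L=e^f\operatorname{div}(e^{-f}\nabla\,\cdot)$ be the self-adjoint operator of the form $\int|\nabla w|^2d\pi$ on $H^1(\pi)$, and let $P_t=e^{tL}$ be its Markov semigroup. The Fokker–Planck flow from $\rho_0=u_0\pi$ is $\rho_t=u_t\pi$, with $u_t=P_tu_0$. Setting $v_t=\log u_t$, it satisfies $\partial_t\rho_t=\operatorname{div}(\rho_t\nabla v_t)$.

**Definition 1.** A probability measure $\rho_0=u_0\pi$ is *admissible* if $u_0\in D(L)$ and, for some $A\ge2$, we have $A^{-1}\le u_0\le A$ and $|Lu_0|\le A$.

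These bounds persist for $u_t$. In particular $\|\rho_t-\rho_s\|_{L^1}\le A|t-s|$.

**Definition 2.** Fix $T>0$. Let $\mu_0=\rho_0$, $t_k=kh$, and $\rho^h_t=\mu_k$ for $t\in[t_k,t_{k+1})$. The *errors* of the scheme are
$$\mathrm{Err}_1(h)=\int_0^T\|\rho_t^h-\rho_t\|_{L^1}dt,\qquad \mathrm{Err}_d(h)=\int_0^Td(\rho_t^h,\rho_t)\,dt,$$
where $d(\mu,\nu)=\sup\{\int g\,d(\mu-\nu):|g|\le1,\ \operatorname{Lip}g\le1\}$.

A lower bound for $d$ is also a lower bound for the $L^1$, $W_1$ and $W_2$ distances. Positive constants $c,C$ may depend on $n,f,T,\rho_0$, but not on $h$ or $k$. The step $h$ is always sufficiently small.

**Definition 3.** The potential is *uniformly Hölder* if, for some $\gamma\in(0,1)$ and $K$,
$$|f(x)-f(y)|\le K|x-y|^\gamma\qquad\text{whenever }|x-y|\le1.\tag{H}$$
Its *modulus* is $\omega=\omega(h)=\sup_{|z|\le h}\|\delta_zf\|_2$.

Every globally Lipschitz function satisfies (H). Under (H), the values of $e^{-f}$ on any ball of fixed radius are comparable. We use this without further comment.

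A function is *tame* if its graph is definable in an o-minimal structure (van den Dries, 1998). Semialgebraic functions are tame, and remain so when composed with $\exp$ and $\log$.

**Proposition 4.** *If $f$ is tame and satisfies (H), then $\omega(h)^2\le Ch^{1+\gamma}$.*

*Proof.* By the monotonicity theorem and uniform finiteness for definable families, the functions $s\mapsto f(x+se_j)$ have a uniformly bounded number of intervals of monotonicity. By (H), their variation on intervals of length two is uniformly bounded. Fubini's theorem gives $\int_Q|\delta_{se_j}f|\,dx\le C|s|$ for every unit coordinate cube $Q$ and $|s|\le1$. Summing over cubes and coordinates gives $\|\delta_zf\|_1\le C|z|$. Finally, $\|\delta_zf\|_\infty\le K|z|^\gamma$. ∎

**Example 5.** Let $f(x)=|x|+\sum_{j\ge1}c_j\cos(2^jx)+\mathrm{const}$, with $|c_j|\le2^{-\gamma j}$. Then (H) holds, and Parseval's identity gives $h+\omega(h)^2\asymp h+\sum_jc_j^2\min(1,4^jh^2)$. This quantity need not be comparable to any power of $h$.

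The following description of one step uses only the absolute continuity of $\pi$.

**Lemma 6.** *Suppose $A^{-1}\pi\le\mu_k\le A\pi$. Then (1) has a unique minimizer $\mu_{k+1}=e^{w_{k+1}}\pi$, and*
$$|w_{k+1}|\le\log A,\qquad \operatorname{Lip}w_{k+1}\le 2\sqrt{(\log A)/h}.$$
*There is an optimal map $S_k$ from $\mu_k$ to $\mu_{k+1}$ with $x=S_k(x)+h\nabla w_{k+1}(S_k(x))$ for $\mu_k$-a.e. $x$. In particular $W_2(\mu_k,\mu_{k+1})^2=h^2I(\mu_{k+1}|\pi)$.*

*Proof.* Put $\ell=\log A$. For $w\in C_b$, define
$$w^c(x)=\min_y\Big\{w(y)+\frac{|x-y|^2}{2h}\Big\}\le w(x),\qquad \mathcal J(w)=\int w^c\,d\mu_k-\int e^w\,d\pi .$$
We have $(w\wedge\ell)^c=w^c\wedge\ell$ and $(e^w-A)_+\ge A(w-\ell)_+$, so $\mathcal J(w\wedge\ell)\ge\mathcal J(w)$. Likewise $(w\vee-\ell)^c\ge w^c\vee-\ell$ and $(A^{-1}-e^w)_+\le A^{-1}(-\ell-w)_+$, so $\mathcal J(w\vee-\ell)\ge\mathcal J(w)$.

If $|w|\le\ell$, the function $\sup_x\{w^c(x)-|x-\cdot|^2/2h\}$ lies between $w^c$ and $w$, has the same $c$-transform as $w$, and is $2\sqrt{\ell/h}$-Lipschitz. By Arzelà–Ascoli and dominated convergence, $\mathcal J$ has a maximizer $w$ with the stated bounds.

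The function $w^c$ is Lipschitz. Wherever it is differentiable, the minimizing point $S_k(x)$ is unique, and $\frac d{ds}(w+sg)^c(x)|_{s=0}=g(S_k(x))$ for $g\in C_b$. Stationarity of $\mathcal J$ gives $(S_k)_\#\mu_k=e^w\pi$. Every probability measure $\nu$ satisfies
$$\mathcal F(\nu)+\frac{W_2(\mu_k,\nu)^2}{2h}\ge H(\nu|e^w\pi)+\int w^c\,d\mu_k,$$
and equality is attained by $\nu=e^w\pi$ with the map $S_k$. Finally, $w$ is differentiable at $S_k(x)$ for $\mu_k$-a.e. $x$, and minimality there gives the formula for $x$. ∎

We write $U_k=e^{w_k}$, with $U_0=u_0$.

## 3. Upper Bound for the Error of the Scheme

In this section (H) holds, $\rho_0$ is admissible, $N=\lceil T/h\rceil$, and
$$\varepsilon=h+\omega(h)^2 .$$

### 3.1 Regularity of the flow

We rely on four known results.

- **Superposition** (Ambrosio, Gigli and Savaré, 2008, Theorem 8.2.1). Let a narrowly continuous curve of probability measures solve $\partial_t\rho+\operatorname{div}(\rho b)=0$, with $\iint|b|^2d\rho_t\,dt<\infty$. Then there is a random absolutely continuous curve with $X_t\sim\rho_t$ and $\dot X_t=b_t(X_t)$.
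- **Schauder estimate** (Gilbarg and Trudinger, 2001, Theorem 8.32 and Corollary 8.36). If $\operatorname{div}(a\nabla w)=g$ weakly in $B_1$, with $a\in C^\gamma$ bounded below by a positive constant, then $\|w\|_{C^{1,\gamma}(B_{1/2})}\le C(\|w\|_\infty+\|g\|_\infty)$.
- **Moser estimate** (see Sturm, 1995, Theorem 2.1). If $a\,\partial_tu=\operatorname{div}(a\nabla u)$ weakly in $(-1,0)\times B_1$, with $a(x)$ between two positive constants, then $|u|\le C\|u\|_{L^2}$ on $(-\frac14,0)\times B_{1/2}$.
- **Pointwise inequality** (Bojarski and Hajłasz, 1993). If $g\in C^1$ and $|y-y'|\le\frac12$, then $|g(y)-g(y')|\le C|y-y'|(M|\nabla g|(y)+M|\nabla g|(y'))$. Here $M$ is the maximal operator over balls of radius at most one. Under (H) it is bounded on $L^2(\pi)$.

**Lemma 7.** *Let $w\in D(L)$, with $w$ and $Lw$ bounded, and let $g$ be bounded. For $0<r\le1$ and integers $m\ge1$,*
$$r\|\nabla w\|_\infty+r^{1+\gamma}[\nabla w]_{C^\gamma}\le C(\|w\|_\infty+r^2\|Lw\|_\infty),\tag{2}$$
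$$\|\nabla(1-hL)^{-m}g\|_\infty\le C\big(1+(mh)^{-1/2}\big)\|g\|_\infty,\tag{3}$$
$$\sup_{|z|\le h}\|\delta_z\nabla w\|_2\le C(\omega\|\nabla w\|_\infty+h\|Lw\|_2).\tag{4}$$

*Proof.* Estimate (2) is the Schauder estimate on $B_r(x_0)$ with $a=e^{f(x_0)-f}$.

For (3), let $u=P_tg$, $t\le1$, and work on parabolic cylinders of radius comparable to $\sqrt t$. Test the equation with $\chi^2u$, and then with $\chi^2\partial_tu$, for nested cutoffs $\chi$. This bounds the quadratic mean of $\partial_tu$ by $C\|g\|_\infty/t$. Since $\partial_tu$ solves the same equation, the Moser estimate gives $\|LP_tg\|_\infty\le C\|g\|_\infty/t$. By (2) and the semigroup property, $\|\nabla P_tg\|_\infty\le C(1+t^{-1/2})\|g\|_\infty$ for all $t>0$. Now use $(1-hL)^{-m}=\int_0^\infty P_{hs}\,s^{m-1}e^{-s}ds/(m-1)!$.

For (4), put $a=e^{-f}$ and test $Lw$ against $\zeta=\delta_{-z}\delta_zw$:
$$\int\big(a\,\delta_z\nabla w+(\delta_za)\nabla w(\cdot+z)\big)\cdot\delta_z\nabla w\,dx=-\int\zeta\,Lw\,d\pi .$$
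Since $|\delta_za|\le Ca|\delta_zf|$ and $\|\zeta\|_2\le Ch\|\delta_z\nabla w\|_2$, Cauchy–Schwarz gives (4). ∎

Applying (2) to $u_t$, and to $u_t-u_s$ with $r=|t-s|^{1/2}\wedge1$, yields
$$\|\nabla v_t\|_{C^\gamma}\le C,\qquad\|\nabla v_t-\nabla v_s\|_\infty\le C|t-s|^{1/2}.\tag{5}$$

Let $\bar g$ be the standard mollification of $g$ at scale $h$, and set $\langle g\rangle=|g-\bar g|+h|\nabla\bar g|$. Pointwise, $\langle g\rangle$ is at most a constant times the average of $|\delta_zg|$ over $|z|\le h$. Hence (4) gives
$$\|\langle\nabla v_t\rangle\|_2+\|e^f\langle e^{-f}\rangle\|_2+\|e^f\langle e^{-f}\nabla u_t\rangle\|_2\le C\sqrt\varepsilon.\tag{6}$$
By (5) we also have $h\|D^2\bar v_t\|_\infty\le Ch^\gamma\le\frac12$.

For Lipschitz $w\in C^1$, put $m_w=M|\nabla w-\nabla\bar w|$, so that $\|m_w\|_2\le C\|\langle\nabla w\rangle\|_2$. Apply Taylor's formula to $\bar w$ and the pointwise inequality to $w-\bar w$. For $|y'-y|\le\frac12$ this gives
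$$|w(y')-w(y)-\nabla\bar w(y)\cdot(y'-y)|\le\tfrac12\|D^2\bar w\|_\infty|y'-y|^2+C|y'-y|\big(m_w(y)+m_w(y')\big).\tag{7}$$

### 3.2 A competitor built from flow lines

By superposition there is a random curve with $X_s\sim\rho_s$ and $\dot X_s=-\nabla v_s(X_s)$ on $[0,T+1]$. Denote its law by $\mathbb P$. For a fixed $k$, let
$$\widetilde{\mathbb P}=\frac{d\mu_k}{d\rho_{t_k}}(X_{t_k})\,\mathbb P .$$
This density lies in $[A^{-2},A^2]$. For $s\in[t_k,t_{k+1}]$, let $\nu_s$ be the law of $X_s$ under $\widetilde{\mathbb P}$. Then $\nu_{t_k}=\mu_k$ and $\nu_s\le A^3\pi$. Total variation and relative entropy do not increase under taking marginals, so
$$\|\nu_s-\rho_s\|_{L^1}\le\|\mu_k-\rho_{t_k}\|_{L^1},\qquad H(\nu_s|\rho_s)\le H_k:=H(\mu_k|\rho_{t_k}).\tag{8}$$

**Proposition 8.** *We have $\max_{k\le N}\|U_k-u_{t_k}\|_2^2+h\sum_{k=1}^N\|\nabla w_k-\nabla v_{t_k}\|_2^2\le C\varepsilon$.*

*Proof.* Write $v=v_{t_{k+1}}$, $Y=S_k(X_{t_k})$, $Z=X_{t_{k+1}}$, and $G(y)=v(y)+|y-X_{t_k}|^2/2h$. Use $\nu_{t_{k+1}}$ as a competitor in (1). Since $\mathcal F(\mu)=H(\mu|\rho_{t_{k+1}})+\int v\,d\mu$, (8) gives
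$$H_{k+1}+\widetilde{\mathbb E}\,G(Y)\le H_k+\widetilde{\mathbb E}\,G(Z).$$
We have $|Y-Z|\le C\sqrt h$, so (7) implies
$$G(Y)-G(Z)\ge\frac{|Y-Z|^2}{4h}-\xi\,|Y-Z|,\qquad \xi=\Big|\nabla\bar v(Z)+\frac{Z-X_{t_k}}h\Big|+Cm_v(Y)+Cm_v(Z).$$
The vector in the first term of $\xi$ is the average of $\nabla\bar v(Z)-\nabla v_s(X_s)$ over the step. Inserting $\nabla\bar v(X_s)$ and $\nabla v(X_s)$ and using (5), we bound its length by
$$\frac Ch\int_{t_k}^{t_{k+1}}\langle\nabla v\rangle(X_s)\,ds+C\sqrt h .$$
The laws of $Y$ and $X_s$ are at most $C\pi$, so $\widetilde{\mathbb E}\xi^2\le C\varepsilon$ by (6). Therefore
$$H_{k+1}+\frac1{8h}\widetilde{\mathbb E}|Y-Z|^2\le H_k+Ch\varepsilon .$$
Sum over $k$, starting from $H_0=0$. The bounds on the densities give $H_k\ge c\|U_k-u_{t_k}\|_2^2$. Moreover, $\nabla w_{k+1}(Y)=(X_{t_k}-Y)/h$ gives $|\nabla w_{k+1}(Y)-\nabla v(Y)|\le C(\xi+|Y-Z|/h)$. Both estimates follow. ∎

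### 3.3 Comparison with the implicit Euler method

By Lemma 6, every bounded $\varphi\in D(L)$ with bounded $L\varphi$ satisfies
$$\int(\varphi-hL\varphi)\,d\mu_k=\int\varphi\,d\mu_{k-1}-R_k(\varphi),\tag{9}$$
where
$$R_k(\varphi)=\int\big[\varphi(y+h\nabla w_k)-\varphi(y)-h\nabla\varphi\cdot\nabla w_k\big]\,d\mu_k(y).$$

**Lemma 9.** *If in addition $\|\nabla\varphi\|_\infty\le1$ and $1\le k\le N$, then $|R_k(\varphi)|\le Ch\beta^2$, where*
$$\beta^2=\varepsilon+\|\nabla w_k-\nabla v_{t_k}\|_2^2+h\|L\varphi\|_2^2 .$$

*Proof.* Drop the subscript $t_k$. Set $q=\nabla\bar v$ and $\Phi_s(y)=y+sq(y)$ for $0\le s\le h$. Since $h\|Dq\|_\infty\le\frac12$, these maps are diffeomorphisms with $(\Phi_s)_\#\pi\le C\pi$. By (4), $\|\langle\nabla\varphi\rangle\|_2\le C\beta$. Since $\nabla\bar\varphi\circ\Phi_s-\nabla\bar\varphi=\int_0^s(D^2\bar\varphi\circ\Phi_r)\,q\,dr$, it follows that
$$\|\nabla\varphi\circ\Phi_s-\nabla\varphi\|_2+\|\nabla\bar\varphi\circ\Phi_s-\nabla\varphi\|_2\le C\beta.\tag{10}$$

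First replace $\nabla w_k$ by $q$ in the integrand of $R_k$. Put $D=h(\nabla w_k-q)$, so that $|D|\le C\sqrt h$ and $\|D\|_2\le Ch\beta$. By (7) and $\|D^2\bar\varphi\|_\infty\le C/h$, the integrand changes by at most
$$\frac Ch|D|^2+C|D|\Big(m_\varphi(y+h\nabla w_k)+m_\varphi\circ\Phi_h+|\nabla\bar\varphi\circ\Phi_h-\nabla\varphi|\Big).$$
The map $y\mapsto y+h\nabla w_k$ sends $\mu_k$ to $\mu_{k-1}\le A\pi$. Thus
$$R_k(\varphi)=\int_0^h\!\!\int(\nabla\varphi\circ\Phi_s-\nabla\varphi)\cdot q\,d\mu_k\,ds+O(h\beta^2).$$

Next let $J=e^{-f}\nabla u$. Then $|\bar J|+|\operatorname{div}\bar J|\le Ce^{-f}$. By (6) and Proposition 8, $e^f\bar J$ is within $C\beta$ of both $U_kq$ and $uq$ in $L^2(\pi)$. By (10), it remains to bound
$$\int(\nabla\varphi\circ\Phi_s-\nabla\varphi)\cdot\bar J\,dy=-\int(\varphi\circ\Phi_s-\varphi)\operatorname{div}\bar J\,dy-s\int\big(Dq\,\nabla\varphi\circ\Phi_s\big)\cdot\bar J\,dy$$
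by $C\beta^2$. Here we used $\nabla(\varphi\circ\Phi_s)=(1+sDq)\nabla\varphi\circ\Phi_s$.

The first term is $O(h)$. In the second, $\|sDq\|_2\le C\beta$, so replacing $\nabla\varphi\circ\Phi_s$ by $\nabla\varphi$ and $\bar J$ by $e^{-f}uq$ costs $C\beta^2$. What is left is
$$-\frac s2\int u\,\nabla\varphi\cdot\nabla|q|^2d\pi=\frac s2\int|q|^2(uL\varphi+\nabla u\cdot\nabla\varphi)\,d\pi=O\big(h(1+\|L\varphi\|_2)\big)=O(\beta^2).\qquad∎$$

**Theorem 10.** *Under (H), every admissible initial law satisfies $\mathrm{Err}_1(h)\le C(h+\omega(h)^2)$ for all small $h$.*

*Proof.* Let $\hat u_k=(1-hL)^{-k}u_0$ and $g_k=\operatorname{sign}(U_k-\hat u_k)$. Solve backwards
$$(1-hL)\varphi_k=\varphi_{k+1}+hg_k,\qquad\varphi_{N+1}=0 .$$
Then $\varphi_k=h\sum_{j=k}^N(1-hL)^{-(j-k+1)}g_j$, so $\|\nabla\varphi_k\|_\infty\le C$ by (3). Multiplying the recursion by $-L\varphi_k$, integrating and summing gives $h\sum_k\|L\varphi_k\|_2^2\le Nh$.

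The measures $\hat u_k\pi$ satisfy (9) without remainder. Subtracting and summing, we obtain from Lemma 9 and Proposition 8 that
$$h\sum_{k=1}^N\|U_k-\hat u_k\|_1=-\sum_{k=1}^NR_k(\varphi_k)\le C\varepsilon .$$
Finally, $0\le(1+x)^{-k}-e^{-kx}\le kx^2/(2(1+x)^k)\le x/2$ for $x\ge0$. The spectral theorem therefore gives $\|\hat u_k-u_{t_k}\|_2\le Ah/2$. ∎

## 4. Lower Bound and Free Energy Dissipation

The flow moves mass along curves, whereas the scheme pays only for their chords. It therefore dissipates extra free energy when the curves bend. We show that the error controls the bending, and then that the bending controls $\omega$.

### 4.1 Free energy balance

Set $\psi_s=\partial_sv_s-\frac12|\nabla v_s|^2$. Let $\mu=U\pi$, with $U\in H^1(\pi)$ and $U,1/U$ bounded. Testing $Lu_s$ against $U/u_s$ gives $\int\nabla\log U\cdot\nabla v_s\,d\mu=\int(|\nabla v_s|^2-\partial_sv_s)\,d\mu$. Equivalently,
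$$\tfrac12I(\mu|\pi)=\tfrac12I(\mu|\rho_s)-\int\psi_s\,d\mu.\tag{11}$$
Neither this identity nor the next lemma requires (H).

**Lemma 11.** *Let $\rho_0$ be admissible. Suppose that numbers $D_k$ and measures $\nu_s\le C\pi$ satisfy, for $k<m$,*
$$\mathcal F(\mu_{k+1})+\frac h2I(\mu_{k+1}|\pi)+D_k\le\mathcal F(\mu_k)+\int_{t_k}^{t_{k+1}}\!\!\int\psi_s\,d\nu_s\,ds.\tag{12}$$
*Then*
$$\sum_{k<m}\Big(D_k+\frac12\int_{t_k}^{t_{k+1}}\!I(\mu_{k+1}|\rho_s)\,ds\Big)\le\int v_{t_m}d(\rho_{t_m}-\mu_m)+\sum_{k<m}\int_{t_k}^{t_{k+1}}\!\!\int\psi_s\,d(\nu_s+\mu_{k+1}-2\rho_s)\,ds .$$

*Proof.* Insert (11) for $\mu_{k+1}$ into (12) and sum. Subtract the integral of the identity $\frac d{ds}\mathcal F(\rho_s)=-I(\rho_s|\pi)=2\int\psi_s\,d\rho_s$. Conclude with the convexity inequality $\mathcal F(\mu_m)-\mathcal F(\rho_{t_m})\ge\int v_{t_m}d(\mu_m-\rho_{t_m})$. ∎

For the rest of this section (H) holds. Define the chord velocity and the *bending* by
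$$V_k=\frac{X_{t_{k+1}}-X_{t_k}}h,\qquad\kappa_k=\frac1h\,\mathbb E\int_{t_k}^{t_{k+1}}|\dot X_s-V_k|^2ds .$$

**Proposition 12.** *Let $\rho_0$ be admissible, with $u_0\in D(L^2)$ and $L^2u_0$ bounded. Then, with $C$ independent of $\delta\in(0,1)$,*
$$h\sum_{t_{k+1}\le T/2}\kappa_k\le C\delta^\gamma\,\mathrm{Err}_1(h)+C\delta^{-1}\big(\mathrm{Err}_d(h)+h\big).$$

*Proof.* By (2) and the bound on $L^2u_0$, the function $\partial_su_s$ is Lipschitz in space and time. Hence $v$ is $C^1$ in $(s,x)$, and $\psi_s$ is bounded in $C^\gamma$. Along each flow line,
$$v_{t_{k+1}}(X_{t_{k+1}})+\frac h2|V_k|^2=v_{t_k}(X_{t_k})+\int_{t_k}^{t_{k+1}}\Big(\psi_s(X_s)-\frac12|\dot X_s-V_k|^2\Big)ds .$$
Take expectations under $\widetilde{\mathbb P}$, use $\nu_{t_{k+1}}$ as a competitor in (1), and apply (8). This proves (12) with $D_k=h\kappa_k/(2A^2)$.

Mollification at scale $\delta$ shows that
$$\Big|\int g\,d(\mu-\nu)\Big|\le C\|g\|_{C^\gamma}\big(\delta^\gamma\|\mu-\nu\|_{L^1}+\delta^{-1}d(\mu,\nu)\big).$$
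The flow lines have bounded speed, so $d(\nu_s,\rho_s)\le d(\mu_k,\rho_{t_k})+Ch$. Put
$$e_k=\delta^\gamma\|\mu_k-\rho_{t_k}\|_{L^1}+\delta^{-1}\big(d(\mu_k,\rho_{t_k})+h\big).$$
Lemma 11 and (8) give $h\sum_{k<m}\kappa_k\le Ce_m+Ch\sum_{k\le m}e_k$. Now average over the $m$ with $T/2\le t_m\le T-h$. ∎

### 4.2 Roughness of the potential bends the flow lines

We first need flows whose velocities span $\mathbb R^n$ at every point.

**Lemma 13.** *There are admissible laws $\rho_0^1,\dots,\rho_0^{2n}$, with $L^2u_0^i$ bounded, and $\tau\in(0,T/2]$, such that $\sum_i\nabla v_t^i\otimes\nabla v_t^i\ge c\,\mathrm{Id}$ on $[0,\tau]\times\mathbb R^n$.*

*Proof.* Let $g$ range over the $2n$ functions $\sin(x_j/r)$ and $\cos(x_j/r)$, so that $r^2\sum_g\nabla g\otimes\nabla g=\mathrm{Id}$. Put $g_1=(1-r^2L)^{-1}g$ and $g_2=(1-r^2L)^{-1}g_1$. We claim that $r\|\nabla g_2-\frac14\nabla g\|_\infty\to0$ as $r\to0$.

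Take any sequence $r\to0$ and any points $x_r$, and rescale by $x=x_r+ry$. The coefficients $e^{f(x_r)-f(x_r+ry)}$ tend to one locally uniformly. By (2), along a subsequence the rescaled $g,g_1,g_2$ converge in $C^1_{\rm loc}$ to bounded functions $G,G_1,G_2$. These satisfy $\Delta G=-G$, $(1-\Delta)G_1=G$ and $(1-\Delta)G_2=G_1$. The operator $1-\Delta$ is injective on bounded functions, so $G_2=G/4$. This proves the claim.

Fix a small $r$ and take $u_0=1+\frac14(g_2-\int g_2\,d\pi)$ for each $g$. The inequality holds at $t=0$, and by (5) it persists for a short time. ∎

**Proposition 14.** *For these laws and every $k$ with $t_{k+1}\le\tau$, we have $\omega(h)^2\le C\big(h+\sum_i\kappa_k^i\big)$.*

*Proof.* Let $r\in(0,\frac14)$ be a radius to be fixed later, and let $h\le r/2$. Only constants written $C_r$ depend on $r$. Cover $\mathbb R^n$ by balls $B_r(x_0)$ whose doubles $B=B_{2r}(x_0)$ have overlap bounded in terms of $n$. Fix one of them and put $\lambda=e^{-f(x_0)}$. For $\eta\in C_c^\infty(B)$, define
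$$\mathcal N(\eta)=\|D^2\eta\|_{L^2}+h^{-1}\|\nabla\eta\|_{L^2}.$$
Consider first a single initial law. Write $b_s=-\nabla v_s$, omit the time subscript when $s=t_k$, and set $p=b(x_0)$. Let $\kappa(B)$ be defined like $\kappa_k$, with an extra factor $1_B(X_s)$ in the integral.

*Step 1: the momentum flux.* Let $\vartheta(s)=6(s-t_k)(t_{k+1}-s)/h^3$. It has integral one over the step and vanishes at the endpoints. Since $V_k$ is constant in time,
$$\mathbb E\int\dot X_s\cdot\frac d{ds}\big[\vartheta\nabla\eta(X_s)\big]ds=\mathbb E\int(\dot X_s-V_k)\cdot\frac d{ds}\big[\vartheta\nabla\eta(X_s)\big]ds .$$
We have $\vartheta\le C/h$, $|\vartheta'|\le C/h^2$, and $\rho_s\le C\lambda$ on $B$. By Cauchy–Schwarz, the right side is at most $C(\lambda\kappa(B))^{1/2}\mathcal N(\eta)$ in absolute value. The left side equals
$$\int\vartheta'(s)\int b_s\cdot\nabla\eta\,d\rho_s\,ds+\int\vartheta(s)\int D^2\eta(b_s,b_s)\,d\rho_s\,ds .$$
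By (5), $\rho_sb_s$ and $\rho_sb_s\otimes b_s$ vary by at most $C\lambda\sqrt h$ on $B$ during the step. Freezing them at $t_k$ and using $\int\vartheta'=0$, we obtain
$$\Big|\int D^2\eta(b,b)\,d\rho\Big|\le C\lambda^{1/2}\big(\kappa(B)+h\pi(B)\big)^{1/2}\mathcal N(\eta).\tag{13}$$

*Step 2: passage to a constant velocity.* We use the algebraic identity
$$u(x_0)e^{-f}p\otimes p=\mathsf M-\rho\,b\otimes b+\rho\,(b\otimes p+p\otimes b),\tag{14}$$
where
$$\mathsf M=e^{-f}\big[u\,(b-p)\otimes(b-p)-(u-u(x_0))\,p\otimes p\big].$$
The mixed terms satisfy
$$\Big|\int D^2\eta(b,p)\,d\rho\Big|=\Big|\int(Lu)\,p\cdot\nabla\eta\,d\pi\Big|\le Ch\big(\lambda\pi(B)\big)^{1/2}\mathcal N(\eta).$$
Let $\widetilde{\mathsf M}$ be obtained from $\mathsf M$ by replacing $e^{-f}$ and $b$ by their mollifications. On $B$, each of $|b-p|$, $|\bar b-p|$ and $|u-u(x_0)|$ is at most $Cr^\gamma$. Hence
$$|\mathsf M-\widetilde{\mathsf M}|+h|\nabla\widetilde{\mathsf M}|\le C\lambda(r^\gamma\Omega+h),\qquad\Omega=\langle b\rangle+e^f\langle e^{-f}\rangle .$$
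Integrating by parts once in the term containing $\widetilde{\mathsf M}$ gives
$$\Big|\int\mathsf M:D^2\eta\,dx\Big|\le C\lambda\|r^\gamma\Omega+h\|_{L^2(B)}\,\mathcal N(\eta).$$

Now sum (14) over the $2n$ laws. By Lemma 13, the constant matrix $\mathsf Q=\sum_iu^i(x_0)\,p^i\otimes p^i$ has eigenvalues in $[c,C]$. Together with (13), the preceding bounds give
$$\Big|\int e^{-f}\,\mathsf Q:D^2\eta\,dx\Big|\le C\lambda^{1/2}\Gamma_B\,\mathcal N(\eta),\tag{15}$$
where
$$\Gamma_B^2=h\pi(B)+\sum_i\Big(\kappa^i(B)+r^{2\gamma}\int_B\Omega_i^2\,d\pi\Big).$$
By density, (15) holds for all $\eta\in H^2$ with compact support in $B$.

*Step 3: elliptic regularity.* Choose $\chi\in C_c^\infty(B)$ equal to one on $B_{3r/2}(x_0)$, with $0\le\chi\le1$ and $|D^j\chi|\le Cr^{-j}$ for $j=1,2$. Let $g=\chi e^{-f}$, let $|z|\le h$, and put $Y=\|\delta_zg\|_{L^2}$. Define $\zeta$ by
$$\hat\zeta(\xi)=-\frac{|e^{iz\cdot\xi}-1|^2}{\mathsf Q\xi\cdot\xi}\,\hat g(\xi).$$
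Then $\mathsf Q:D^2\zeta=\delta_{-z}\delta_zg$. Since $|e^{iz\cdot\xi}-1|\le\min(2,h|\xi|)$, Plancherel's theorem gives
$$\|D^2\zeta\|_{L^2}\le CY,\qquad\|\nabla\zeta\|_{L^2}\le ChY,\qquad\|\zeta\|_{L^2}\le Ch^2\lambda .$$
Consequently $\mathcal N(\chi\zeta)\le CY+C_rh\lambda$, and
$$Y^2=\int\chi e^{-f}\,\mathsf Q:D^2\zeta\,dx\le\int e^{-f}\,\mathsf Q:D^2(\chi\zeta)\,dx+C_r\lambda(hY+h^2\lambda).$$
By (15) and Young's inequality, $Y^2\le C\lambda\Gamma_B^2+C_rh^2\lambda^2$. On $B_r(x_0)$ we have $|\delta_zg|\ge c\lambda|\delta_zf|$. Therefore
$$\int_{B_r(x_0)}|\delta_zf|^2d\pi\le C\Gamma_B^2+C_rh^2\pi(B).$$
Sum over the balls, apply (6), and take the supremum over $z$:
$$\omega^2\le C\sum_i\kappa^i_k+Cr^{2\gamma}\omega^2+C_rh .$$
It remains to fix $r$ with $Cr^{2\gamma}\le\frac12$. ∎

### 4.3 The exact rate

**Theorem 15.** *For every potential satisfying (H) there are $2n$ admissible initial laws, independent of $h$, such that for all small $h$*
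$$c\big(h+\omega(h)^2\big)\le\max_i\mathrm{Err}^i_d(h)\le\max_i\mathrm{Err}^i_1(h)\le C\big(h+\omega(h)^2\big).$$

*Proof.* Take the laws of Lemma 13. The upper bound is Theorem 10. Average Proposition 14 over $k$, and then apply Proposition 12 and Theorem 10. This gives
$$\omega^2\le C\delta^\gamma(h+\omega^2)+C\delta^{-1}\Big(h+\sum_i\mathrm{Err}^i_d(h)\Big).$$
For a small fixed $\delta$, we conclude that $\omega^2\le C(h+\sum_i\mathrm{Err}^i_d(h))$.

It remains to see that $\mathrm{Err}_d(h)\ge ch$ for every admissible $\rho_0\ne\pi$. The function $u_0$ is bounded and Lipschitz, and $\frac d{dt}\int u_0\,d\rho_t=-\|\nabla u_{t/2}\|_2^2\le-c$ on some initial interval. On each step in that interval $\int u_0\,d\rho_t^h$ is constant, so the step contributes at least $ch^2$ to the error. ∎

The term $h$ in this lower bound comes from the piecewise constant interpolation. The term $\omega^2$ belongs to the iterates themselves, since measuring the error only at the times $t_k$ changes it by $O(h)$.

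**Corollary 16.** *Assume (H).*

1. *For $\theta\in(0,1]$, the bound $\mathrm{Err}_1(h)=O(h^\theta)$ holds for all admissible initial laws if and only if $\omega(h)=O(h^{\theta/2})$. The same is true of $\mathrm{Err}_d$.*
2. *If $f$ is tame or Lipschitz, both errors are comparable to $h$ for every admissible $\rho_0\neq\pi$.*

*Proof.* The first part follows from Theorems 10 and 15. In the second, $\omega^2\le Ch$, by Proposition 4 or by the Lipschitz bound. Apply Theorem 10 and the last paragraph of the preceding proof. ∎

## 5. Tame Potentials with Slow Convergence

### 5.1 One-Dimensional Example

A tame potential with one infinite value can rule out every polynomial rate. Let $f(x)=|x|-\log|x|+\log2$ and $u_0=1+\frac12\operatorname{sign}x$. The scale density $e^f$ is not integrable at $0$, so the Langevin diffusion never reaches the origin. Hence $\rho_t=\rho_0$ for all $t$.

**Proposition 17.** *In this example, $\mathrm{Err}_1(h)\ge c/\log(1/h)$ for all small $h$.*

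*Proof.* Let $k\ge1$. If $\|\mu_k-\rho_0\|_{L^1}$ is below a small constant, then $w_k(x)-w_k(x')\ge\frac12$ for some $x\in[1,2]$ and $x'\in[-2,-1]$. By Lemma 6, $w_k$ varies by at most $C\sqrt h$ on $[-h,h]$. Thus
$$\frac1{16}\le\Big(\int_{h<|x|<2}|w_k'|\,dx\Big)^2\le C\log(1/h)\,I(\mu_k|\pi).$$
In all cases, therefore, $I(\mu_k|\pi)+\|\mu_k-\rho_0\|_{L^1}\ge c/\log(1/h)$.

Using $\mu_k$ as a competitor in (1), and then convexity, we also have
$$\frac h2\sum_{k=1}^mI(\mu_k|\pi)\le\mathcal F(\rho_0)-\mathcal F(\mu_m)\le C\|\mu_m-\rho_0\|_{L^1}.\tag{16}$$
Average over the $m$ with $T/2\le t_m\le T-h$. ∎

### 5.2 Zero–One Loss of a Two-Layer Network

Slow convergence also occurs for locally bounded potentials. On $\mathbb R^2$, let
$$f(x)=\Lambda\,1_{\{x_1x_2<0\}}+(|x|-2)_++\mathrm{const}.\tag{17}$$
The indicator is the zero–one loss of the network $z\mapsto x_2x_1z$ on the input $z=1$ with a positive label. The potential is semialgebraic and $\omega(h)^2\le Ch$, so the formula of Theorem 10 would predict order one.

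**Theorem 18.** *Let $\Lambda\ge5$ and $\theta=8e^{-\Lambda/2}$. The potential (17) has an admissible initial law, independent of $h$, such that for all small $h$*
$$\mathrm{Err}_1(h)\ge ch^\theta,\qquad\mathrm{Err}_d(h)\ge ch^{4\theta}.$$

*Proof.* *Step 1: the initial law.* Use polar coordinates $(r,\phi)$. Let $a(\phi)=1$ in the first and third quadrants, and $a(\phi)=e^{-\Lambda}$ elsewhere. Let $\alpha^2$, with $\alpha>0$, be the first nonzero eigenvalue of $-(a\Theta')'=\alpha^2a\Theta$ on the circle. The eigenfunction $\Theta$ is Lipschitz, and we normalize it by $\int a\Theta^2d\phi=1$. Testing with the function equal to $1$ in the first quadrant, $-1$ in the third, and affine in between gives $\alpha\le\frac43e^{-\Lambda/2}$. Thus $6\alpha\le\theta<1$.

Put $\mathcal D=\partial_r^2+r^{-1}\partial_r-\alpha^2r^{-2}$. Suppose that $y(r)$ is smooth for $r>0$, vanishes for $r\ge\frac32$, and is a combination of $r^\alpha$ and $r^{2+\alpha}$ near zero. Then $y\Theta\in D(L)$ and $L(y\Theta)=(\mathcal Dy)\Theta$. Indeed, $y\Theta$ has finite energy, and the boundary term on a circle of radius $r$, against a bounded test function, is $O(r^\alpha)$.

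Take a smooth cutoff $\chi$, equal to one on $[0,1]$ and zero beyond $\frac32$. With $c_0>0$ small, set
$$u_0=1+c_0\chi(r)r^{2+\alpha}\Theta(\phi).$$
Since $\mathcal Dr^{2+\alpha}=(4+4\alpha)r^\alpha$ and $\mathcal Dr^\alpha=0$, every $L^ju_0$ is bounded. The law $u_0\pi$ is admissible, and $u_0$ is Lipschitz.

*Step 2: a singularity that the scheme cannot resolve.* For $z\in D(L)$ with $z$ and $Lz$ bounded, let $z_\Theta(r)=\int z\,a\Theta\,d\phi$. Testing against functions $y\Theta$ gives $\mathcal Dz_\Theta=(Lz)_\Theta$ on $(0,2)$. Put $M_0=C(\|z\|_\infty+\|Lz\|_\infty)$. Compare $\pm z_\Theta$ with the supersolution $M_0(2r^\alpha-r^2)+\delta r^{-\alpha}$ and let $\delta\downarrow0$. This gives $|z_\Theta|\le2M_0r^\alpha$ on $(0,1]$.

Apply this to $z=u_s-u_0-sLu_0$, for which $M_0\le Cs^2$. For $s$ below some $s_0>0$, we obtain $(u_s)_\Theta\ge c_0sr^\alpha$ on $(0,1]$. Since $\int a|\partial_\phi u_s|^2d\phi\ge\alpha^2(u_s)_\Theta^2$, it follows that $\int_{B_h(0)}|\nabla v_s|^2dx\ge cs^2h^{2\alpha}$. By Lemma 6, however, $\int_{B_h(0)}|\nabla w_{k+1}|^2dx\le Ch$. Hence
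$$I(\mu_{k+1}|\rho_s)\ge cs^2h^{2\alpha}-Ch\qquad(s\le s_0).\tag{18}$$

*Step 3: the balance.* On the $k$th step, now let $\nu_s=(P_{s-t_k}U_k)\pi$. Then $\|\nu_s-\rho_s\|_{L^1}\le\|\mu_k-\rho_{t_k}\|_{L^1}$. Entropy dissipation and superposition give
$$\mathcal F(\nu_{t_{k+1}})=\mathcal F(\mu_k)-\int_{t_k}^{t_{k+1}}\!I(\nu_s|\pi)\,ds,\qquad W_2(\mu_k,\nu_{t_{k+1}})^2\le h\int_{t_k}^{t_{k+1}}\!I(\nu_s|\pi)\,ds .$$
By minimality and (11), inequality (12) holds with $D_k=\frac12\int_{t_k}^{t_{k+1}}I(\nu_s|\rho_s)\,ds$.

To estimate the terms containing $\psi_s$, put $z=u_s-u_0$. Then $\|z\|_\infty+\|Lz\|_\infty+\|\nabla z\|_2\le Cs$ and $|\psi_s|\le C(1+|\nabla z|^2)$. Let $\mu=(1+g)\rho_s$ be either $\nu_s$ or $\mu_{k+1}$, so that $I(\mu|\rho_s)\ge c\|\nabla g\|_2^2$. Testing $Lz$ against $z|g|$ gives
$$\int|\nabla z|^2|g|\,d\pi=-\int z|g|\,Lz\,d\pi-\int z\nabla z\cdot\nabla|g|\,d\pi\le Cs^2(\|g\|_1+\|\nabla g\|_2).$$
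It follows that
$$\int\psi_s\,d(\mu-\rho_s)\le\tfrac14I(\mu|\rho_s)+C\|\mu-\rho_s\|_{L^1}+Cs^4 .$$
Lemma 11 and (18) now yield, for $t_m\le\min(s_0,T/2)$,
$$c\,t_m^3h^{2\alpha}\le C\big(\|\mu_m-\rho_{t_m}\|_{L^1}+\mathrm{Err}_1(h)+h+t_m^5\big).$$
Take $\tau=c_1h^\alpha$, with $c_1$ small enough to absorb $t_m^5$ whenever $t_m\le\tau$. Multiply by $h$ and sum over $t_m\in[\tau/2,\tau]$. This gives $ch^{6\alpha}\le C(\mathrm{Err}_1(h)+h)$, which proves the first bound.

*Step 4: the weak distance.* Let $e_t=e^f(\rho_t^h-\rho_t)$. It is bounded, and the first inequality in (16), which holds for any potential, gives $\int_0^T\|\nabla e_t\|_2\,dt\le C$. The potential (17) has uniformly bounded oscillation on unit balls. Testing $\rho_t^h-\rho_t$ against the mollification of $e_t$ at scale $\delta\le1$ therefore shows that
$$\|e_t\|_2^2\le C\delta^{-1}d(\rho^h_t,\rho_t)+C\delta\|\nabla e_t\|_2 .$$
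Integrating in time and optimizing $\delta$ gives $\mathrm{Err}_1^4\le C\,\mathrm{Err}_d$. ∎

## 6. Discussion and Implications

For uniformly Hölder tame potentials and admissible initial laws, the weak convergence of Difonzo, Kungurtsev and Mareček improves to first-order convergence in $L^1((0,T)\times\mathbb R^n)$. This covers their piecewise linear example. Theorem 15 gives the exact limit of this improvement under (H): order one holds precisely when $\omega(h)=O(\sqrt h)$. Tameness enters only through a bound on the variation of $f$ along lines. Once jumps are allowed, the geometry of the exceptional set matters too, and a single crossing of two lines can make the order arbitrarily small.

Condition (H) permits at most linear growth of $f$. Our errors are integrated in time, and the constants depend on the dimension. We have not treated continuous tame potentials that fail to be Hölder, and we do not claim that the exponents in Theorem 18 are optimal.
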